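# A Short Proof of the Screening Bounds for Censored Distance Correlation via Sample-Indexed Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Yuan and Yin (2025) gave deviation, ranking and sure screening bounds for three distance correlation utilities for right censored data. We derive these bounds from one elementary inequality for sample means, without U-statistics, kernel truncation, or any quoted result on the Kaplan–Meier estimator. As in their paper, tails are sub-Gaussian, censoring is independent and continuous, and the probability of being at risk at the end of follow-up is positive. The constants depend on these conditions and on a lower bound for the denominators of the utilities. For the sliced utility, we use their slicing condition with a fixed number of slices. We also exclude ties near the cut points, since such ties can make the bound false. Under these conditions, an error of order $n^{-\nu}$, $0\le\nu<1/2$, in one utility has probability $O\{\exp(-kn^{1-2\nu})\}$, which is the rate they state for bounded predictors.

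*Key words and phrases:* Concentration inequality; Distance correlation; Feature screening; Kaplan–Meier estimator.

## 1. Introduction

A screening method ranks many predictors by an estimated utility and discards those with small values. Since the sure independence screening (SIS) of Fan and Lv (2008), such methods have been justified by exponential bounds on the estimation error. Li, Zhong and Zhu (2012) obtained such a bound when the utility is the distance correlation (DC) of Székely, Rizzo and Bakirov (2007).

For right censored responses, inverse probability-of-censoring weights are a common tool. He, Wang and Hong (2013) used them for quantile-based screening, and Song et al. (2014) used them with Kendall's $\tau$. Edelmann, Welchowski and Benner (2022) studied a weighted distance covariance. Yang, Yuan and Yin (2025), hereafter YYY, proposed marginal, one-stage and two-stage weighted DC utilities. Their Theorem 1 gives the screening bounds for the marginal utility, and their Theorems 2 and 3 give the analogues for the other two.

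The established route to such results has several parts. Li, Zhong and Zhu (2012) reduce the terms of the distance covariance to U-statistics and truncate each kernel. They then apply the permutation representation of Hoeffding (1963) and estimate the discarded tails. Censoring calls in addition for an exponential inequality for the Kaplan–Meier estimator, such as that of Bitouzé, Laurent and Massart (1999); see Goldberg (2019). Slicing at sample quantiles needs a further argument, as in Mai and Zou (2015). The conditions and bounds of YYY follow this pattern. Their proofs are in a supplement that we have not seen, so our comparison is with the route just described.

In this paper, we replace these parts with one observation. A risk set proportion, a row mean of a distance matrix, and a row mean within a slice are all ordinary sample means once at most three observations are held fixed. There are only $n^3$ ways to choose those observations, and this factor is harmless in an exponential bound. One lemma therefore controls the weights, the distances and the slices. Its proof uses only Markov's inequality and a union bound. Since no kernel is truncated, the resulting bounds are also sharper than those of YYY.

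The ingredients are classical. Fixing a few observations and summing over their indices is the sample compression argument of Littlestone and Warmuth (1986). The comparison of the log Kaplan–Meier estimator with a cumulative hazard goes back to Breslow and Crowley (1974). Separating the error in the weights from the sampling error is standard; see Goldberg (2019, Appendix A.3). For complete data, truncation can also be avoided by combining Hoeffding's representation with Bernstein's inequality, and we claim no novelty for the rate in that case. Oh, Han and Park (2026, Appendix D.5) give a recent U-statistic analysis of distance covariance using sub-exponential norms. Our contribution is the reduction of the whole censored problem to a single inequality for means.

Section 2 recalls the utilities, and Section 3 states the results. Section 4 shows that the provisos on denominators and ties cannot be dropped. Complete proofs are in the Appendix.

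Throughout, $\mu f$ denotes $\int f\,d\mu$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf X_{-\alpha}$ is the vector $\mathbf X=(X_1,\ldots,X_p)^\top$ with $X_\alpha$ removed.

## 2. Preliminaries and Review of the Censored Utilities

### 2.1 Censoring weights

Let $Y\ge0$ and $C\ge0$ be the survival and censoring times, and put $T=\min(Y,C)$ and $\delta=\mathbf 1(Y<C)$. We observe independent copies $Z_1,\ldots,Z_n$ of $Z=(\mathbf X,T,\delta)$, with law $P$ and empirical measure $P_n$. Write
$$
G(t)=\Pr(C>t),\qquad H(t)=\Pr(T\ge t),\qquad H_n(t)=P_n\mathbf 1(T\ge t).
$$
When $G$ is continuous, the censoring times are almost surely distinct, and the Kaplan–Meier estimator of $G$ is
$$
\widehat G(t)=\prod_{j:\ \delta_j=0,\ T_j\le t}\Big\{1-\frac1{nH_n(T_j)}\Big\}. \tag{2.1}
$$

Let $T_{\max}$ be the maximum follow-up time. No failure is recorded after that time, so the weights are
$$
w(Z)=\frac{\delta\,\mathbf 1(T\le T_{\max})}{G(T)},\qquad
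\widehat w_i=\frac{\delta_i\,\mathbf 1(T_i\le T_{\max})}{\widehat G(T_i)},
$$
with $0/0=0$. YYY do not display the indicator, which is redundant when $T\le T_{\max}$.

For an interval $J$, define two measures by
$$
Q_Jf=P\{w\,\mathbf 1(T\in J)f\},\qquad
\widehat Q_Jf=\frac1n\sum_{i=1}^n\widehat w_i\,\mathbf 1(T_i\in J)f(Z_i).
$$
We omit the subscript when $J=\mathbb R$.

### 2.2 Review of the three utilities

Fix $\alpha$ and let $U=X_\alpha$. Let $V$ be $T$, $(T,\mathbf X_{-\alpha})$ or $\mathbf X_{-\alpha}$ for the marginal, one-stage or two-stage utility, respectively. Put $a(Z,Z')=|U-U'|$ and $b(Z,Z')=\|V-V'\|$.

For $g,h\in\{1,a,b\}$, write $g_z=g(z,\cdot)$ and $h_z=h(z,\cdot)$. The *moments* of a finite measure $\mu$ are
$$
A_\mu(g,h)=\int\mu(g_zh_z)\,\mu(dz),\qquad
B_\mu(g,h)=\int(\mu g_z)(\mu h_z)\,\mu(dz). \tag{2.2}
$$
Set
$$
d_\mu(g,h)=A_\mu(g,h)+A_\mu(g,1)A_\mu(h,1)-2B_\mu(g,h).
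$$
For a probability measure $\mu$, the quantity $d_\mu(a,b)$ is the squared distance covariance.

The marginal utility $u_\alpha$ and the one-stage utility $u^*_\alpha$ are both given by
$$
\frac{A_Q(a,b)+A_P(a,1)A_Q(b,1)-2B_Q(a,b)}{\{d_P(a,a)\,d_Q(b,b)\}^{1/2}}, \tag{2.3}
$$
each with its own $V$. The numerator is $S_1+S_2-2S_3$ in the notation of YYY. The estimators $\widehat u_\alpha$ and $\widehat u^*_\alpha$ replace $(P,Q)$ by $(P_n,\widehat Q)$.

For the two-stage utility, let $m_J=Q_J1$ and $\bar Q_J=Q_J/m_J$, and define
$$
u_\alpha(J)=\frac{d_{\bar Q_J}(a,b)}{\{d_{\bar Q_J}(a,a)\,d_{\bar Q_J}(b,b)\}^{1/2}}. \tag{2.4}
$$
The normalization divides $A_{Q_J}$ by $m_J^2=A_{Q_J}(1,1)$ and $B_{Q_J}$ by $m_J^3=B_{Q_J}(1,1)$. Replacing $Q_J$ by $\widehat Q_J$ gives $\widehat u_\alpha(J)$.

Fix the number of slices $S$. For $0<s<S$, let $l_s$ be the $\lceil ns/S\rceil$th smallest of the $T_i$, and put $l_0=-\infty$, $l_S=\infty$ and $J_s=[l_{s-1},l_s)$. Let $J_s^0$ be the corresponding slices at the population quantiles. With $I_\alpha(y)$ denoting the squared DC of $X_\alpha$ and $\mathbf X_{-\alpha}$ given $T=y$, the two-stage utility and its estimator are
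$$
u^{**}_\alpha=E\,I_\alpha(T),\qquad
\widehat u^{**}_\alpha=\frac1S\sum_{s=1}^S\widehat u_\alpha(J_s).
$$

An estimator may be given any value where its formula is undefined. The proofs use only that (2.3) and (2.4) are smooth functions of finitely many moments. They are therefore unchanged if either distance variance in (2.3) uses $P$ in place of $Q$ or conversely, a choice that YYY leave open. They are also unchanged if the middle term of $d_{\bar Q_J}$ is divided by $m_J^2$, as printed in YYY, instead of $m_J^4$.

## 3. Theoretical Properties

Fix $c>0$ and $0\le\nu<1/2$. Let $\mathcal D$ be the active set, of cardinality $s_n$. As in Li, Zhong and Zhu (2012), the selected set is $\widehat{\mathcal D}=\{\alpha:\widehat u_\alpha\ge cn^{-\nu}\}$. We keep the labels that YYY give to their conditions.

**(C1)** For some $s_0>0$, both $E\exp(2s_0\|\mathbf X\|^2)$ and $E\exp(2s_0T^2)$ are finite.

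**(C2)** $\min_{\alpha\in\mathcal D}u_\alpha\ge2cn^{-\nu}$.

**(C3)** $C$ is independent of $(\mathbf X,Y)$, $G$ is continuous, and $\Pr(t\le Y\le C)\ge\tau_0>0$ for $0\le t\le T_{\max}$.

The independence in (C3) combines the assumptions $Y\perp\!\!\!\perp C\mid\mathbf X$ and $G(t\mid\mathbf X)=G(t)$ of YYY. They also bound $G'$ and compare the supports of $Y$ and $C$. We need neither requirement.

Put $r(Z)=1+|U|+\|V\|$. Since $r^2\le3(1+\|\mathbf X\|^2+T^2)$, condition (C1) and the Cauchy–Schwarz inequality give constants $\sigma,M>0$ with
$$
P\exp(\sigma r^2)\le M\quad\text{for every }\alpha. \tag{3.1}
$$
We use (C1) only through (3.1). For the marginal utility, coordinatewise tail bounds are thus enough.

Finally, (2.3) presupposes that its denominators $d_P(a,a)$ and $d_Q(b,b)$ are positive. We write $\kappa>0$ for a lower bound on them over $1\le\alpha\le p$.

**Theorem 1.** *Assume (C1) and (C3), with denominators at least $\kappa$. There are $K_0,k>0$, depending only on $c,\nu,\sigma,M,\tau_0$ and $\kappa$, such that $\Delta_n=K_0\exp(-kn^{1-2\nu})$ satisfies*
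$$
\Pr\Big(\max_{1\le\alpha\le p}|\widehat u_\alpha-u_\alpha|\ge cn^{-\nu}\Big)\le p\Delta_n. \tag{3.2}
$$
*If $\min_{\alpha\in\mathcal D}u_\alpha-\max_{\alpha\notin\mathcal D}u_\alpha\ge2cn^{-\nu}$, then*
$$
\Pr\Big(\max_{\alpha\notin\mathcal D}\widehat u_\alpha<\min_{\alpha\in\mathcal D}\widehat u_\alpha\Big)\ge1-p\Delta_n. \tag{3.3}
$$
*If (C2) holds, then*
$$
\Pr(\mathcal D\subseteq\widehat{\mathcal D})\ge1-s_n\Delta_n. \tag{3.4}
$$

Inequalities (5.4)–(5.6) of YYY are these statements with $\Delta_n$ replaced by $O(R_n)$, where $0<\nu+\gamma<1/2$ and
$$
R_n=\exp\{-c_1n^{1-2(\nu+\gamma)}\}+n\exp(-c_2n^\gamma\tau_0^2).
$$
They follow from Theorem 1 for every choice of $c_1,c_2>0$. Indeed, if $\gamma>0$, then $\Delta_n$ is of smaller order than the first term of $R_n$. If $\gamma\le0$, then $R_n\ge e^{-c_2}$.

When $\sigma,M,\tau_0$ and $\kappa$ do not vary with $n$, Theorem 1 allows $\log p=o(n^{1-2\nu})$. Optimizing $R_n$ gives only the exponent $(1-2\nu)/3$. On the event in (3.3), retaining the $d\ge s_n$ largest estimates also retains $\mathcal D$.

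The one-stage utility needs no new condition.

**Theorem 2.** *Assume (C1) and (C3), and let (3.1) and the denominator bound $\kappa$ refer to $V=(T,\mathbf X_{-\alpha})$. Then Theorem 1 holds with $(u^*_\alpha,\widehat u^*_\alpha)$ in place of $(u_\alpha,\widehat u_\alpha)$ throughout, including in (C2) and $\widehat{\mathcal D}$.*

For the two-stage utility, we use the following two conditions.

**(C5\*\*)** For every $\alpha$ and every interval $J=[b_1,b_2)$ on which $u_\alpha(J)$ is defined, $\inf_JI_\alpha\le u_\alpha(J)\le\sup_JI_\alpha$. Moreover, for every $e>0$, the inequality $|\Pr(T\in J)-1/S|\le e$ implies $\sup_JI_\alpha-\inf_JI_\alpha\le e/2$.

**(C6)** For $0<s<S$, the distribution function $F$ of $T$ takes every value within $\kappa$ of $s/S$.

Condition (C5\*\*) is that of YYY. Condition (C6), which they do not state, excludes ties near the cut points. It holds for every continuous $F$ once $\kappa<1/S$, and Example 2 shows that it cannot simply be omitted. Their condition (C4\*\*), on independence within slices, is not needed.

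**Theorem 3.** *Assume (C1), (C3), (C5\*\*) and (C6), with $V=\mathbf X_{-\alpha}$. Suppose that the denominators $m_J$, $d_{\bar Q_J}(a,a)$ and $d_{\bar Q_J}(b,b)$ are at least $\kappa$ for all $\alpha$ and $J=J_1^0,\ldots,J_S^0$. Then Theorem 1 holds with $(u^{**}_\alpha,\widehat u^{**}_\alpha)$ in place of $(u_\alpha,\widehat u_\alpha)$ throughout, and with constants that also depend on $S$.*

Theorems 2 and 3 give (5.7)–(5.12) of YYY by the comparison above. Their two-stage bound differs from $R_n$ only by a constant factor in the first exponent and an additional positive term.

## 4. Discussion

For each law satisfying the conditions, the constants $\sigma$, $M$ and $\kappa$ exist. Keeping them fixed along a sequence of laws is a restriction, especially in Theorems 2 and 3, where the dimension of $V$ grows with $p$. The utilities and their estimators are invariant under separate rescalings of $U$ and $V$, so these constants may be computed after any such rescaling.

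Two examples show that the provisos we have made explicit belong to the statements themselves. Neither example is used in the proofs.

**Example 1** (The constants must depend on $\kappa$). Let $Y$, $C$ and $W$ be independent and uniform on $[0,1]$, and let $T_{\max}=1/2$, so that $Q1=1/2$. For a predictor independent of $(Y,C)$, the marginal utility (2.3) reduces to
$$
u_0\,\frac{A_P(a,1)}{d_P(a,a)^{1/2}},\qquad\text{where } u_0=\frac{A_Q(b,1)}{d_Q(b,b)^{1/2}}>0.
$$
For $W$, this equals $u_0\sqrt{5/2}$. For an independent Bernoulli$(q)$ variable $\xi$, it equals $u_0$, because $A_P(a,1)=d_P(a,a)^{1/2}=2q(1-q)$.

Take $X_1=\xi+q^3W$ with $q=n^{-2}$. Its moments differ from those of $\xi$ by $O(q^3)$, so $u_1\to u_0$. With probability at least $1-1/n$, however, every sampled $\xi$ is zero. Scale invariance and Theorem 1 applied to $W$ then give $\widehat u_1\to u_0\sqrt{5/2}$ in probability. Thus consistency fails, although (C1) and (C3) hold uniformly.

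**Example 2** (Ties can invalidate the two-stage bound). Let $p=S=2$, and let $Y$ equal $1$, $2$ or $5$ with probabilities $0.3$, $0.6$ and $0.1$. Let $C$ be independent with a smooth density supported on $[3,4]$, and let $T_{\max}=2$. Given $Y$, let $X_1$ and $X_2$ be symmetric signs, with correlation $0$ if $Y=1$ and $0.2$ otherwise.

The squared DC of two binary variables is their squared correlation. We may therefore take $I_\alpha(y)=0.04\cdot\mathbf 1(y\ge2)$, and the first part of (C5\*\*) holds. An interval on which $I_\alpha$ is not constant contains $2$ and has probability at least $0.6$, so the second part holds too. All hypotheses of Theorem 3 other than (C6) are satisfied. The sample median equals $2$ with probability tending to one. Hence $\widehat u^{**}_\alpha\to0.02$ in probability, whereas $u^{**}_\alpha=0.028$.

The Kaplan–Meier estimator enters the argument only through Lemma 2. Any other nonnegative estimated weights that satisfy its conclusion give the same three theorems.

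## Appendix

Fix $\alpha$. The letter $K$ and the constants in $O(\cdot)$ depend only on $\sigma,M,\tau_0,\kappa$ and $S$. Let $1/n\le\epsilon\le\epsilon_0$, where $\epsilon_0\le1$ is a sufficiently small constant of the same kind.

*With high probability* means outside an event of probability at most $Kn^3\exp(-n\epsilon^2/K)$. A bounded number of such statements also hold together with high probability. When a function or an interval depends on the sample, $P$ and $Q_J$ integrate over a new observation with the sample held fixed.

### A.1 An inequality for sample-indexed means

**Lemma 1.** *Assume (3.1). Let $f_\theta(z)$ be jointly measurable in $z$ and $\theta=(z_1,z_2,z_3)$, with $|f_\theta|\le Kr^2$. With high probability,*
$$
|(P_n-P)f_\theta|\le\epsilon\quad\text{for all }\theta\in\{Z_1,\ldots,Z_n\}^3.
$$

*Proof.* Put $\rho=Kr^2$ and $t=\min(1,\sigma/K)$, so that $Pe^{t\rho}\le M$. Then $P(\rho^2e^{t\rho/2})\le L$, where $L=8M/t^2$.

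First let $\theta$ be nonrandom. For $|\lambda|\le t/2$, the inequality $e^x\le1+x+x^2e^{|x|}$ gives $Pe^{\lambda f_\theta}\le\exp(\lambda Pf_\theta+L\lambda^2)$. Markov's inequality with $\lambda=\pm\epsilon/(4L)$ yields the usual Bernstein-type bound
$$
\Pr\{|(P_n-P)f_\theta|>\epsilon/2\}\le2\exp\{-n\epsilon^2/(16L)\}. \tag{A.1}
$$

Now let $\theta=(Z_i,Z_j,Z_l)$. In $P_n$, but not in $\theta$, replace the observations with indices in $\{i,j,l\}$ by independent copies. The new sample is independent of $\theta$, so (A.1) applies to it conditionally on $\theta$.

The replacement changes $P_nf_\theta$ by at most $1/n$ times a sum of at most six variables, each distributed as $\rho(Z)$. By Markov's inequality, this change exceeds $\epsilon/2$ with probability at most $6M\exp(-tn\epsilon/12)$. Add the two probabilities and sum over the $n^3$ triples. ∎

Since $r\ge1$, the lemma covers uniformly bounded families in particular.

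### A.2 The weights and the moments

Under (C3), we have $H(t)=\Pr(Y\ge t)G(t)$ and $G\ge H\ge\tau_0$ on $[0,T_{\max}]$. Hence $w\le1/\tau_0$.

**Lemma 2.** *Assume (3.1) and (C3). With high probability, $\max_i|\widehat w_i-w(Z_i)|=O(\epsilon)$.*

*Proof.* Put $\ell_t(Z)=(1-\delta)\mathbf 1\{T\le\min(t,T_{\max})\}/H(T)$. Then $0\le\ell_t\le1/\tau_0$, and for $t\le T_{\max}$,
$$
P\ell_t=-\int_0^t\frac{\Pr(Y\ge x)}{H(x)}\,dG(x)=-\int_0^t\frac{dG(x)}{G(x)}=-\log G(t).
$$
By Lemma 1, with high probability $|H_n(T_i)-H(T_i)|\le\epsilon$ and $|(P_n-P)\ell_{T_i}|\le\epsilon$ for all $i$. On this event, $1/n\le\epsilon\le\epsilon_0$ gives
$$
-\log\Big\{1-\frac1{nH_n(T_j)}\Big\}=\frac1n\Big\{\frac1{H(T_j)}+O(\epsilon)\Big\}\qquad\text{whenever }T_j\le T_{\max}.
$$
Summing over the factors in (2.1), we obtain, for $T_i\le T_{\max}$,
$$
-\log\widehat G(T_i)=P_n\ell_{T_i}+O(\epsilon)=-\log G(T_i)+O(\epsilon).
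$$
Therefore $\widehat w_i=w(Z_i)e^{O(\epsilon)}$ for every $i$. ∎

**Lemma 3.** *Assume (3.1) and (C3). Let $(\mu,\widehat\mu)$ be $(P,P_n)$ or $(Q_J,\widehat Q_J)$, where $J=[l,l')$ has endpoints in $\{-\infty,T_1,\ldots,T_n,\infty\}$. The moments (2.2) of $\mu$ are $O(1)$. With high probability, simultaneously for all these pairs, the moments of $\widehat\mu$ differ from them by $O(\epsilon)$.*

*Proof.* Write $\mu f=P(vf)$, where $v=1$ or $v=w\mathbf 1(T\in J)$. Consider a jointly measurable family of functions $f=O(r^2)$, indexed by $J$ and one further observation. Then $vf$ is indexed by at most three observations. Lemma 1 applied to $vf$ and to $r^2$, together with Lemma 2, shows that with high probability
$$
|\widehat\mu f-\mu f|\le K\max_i|\widehat w_i-w(Z_i)|\,P_nr^2+|(P_n-P)(vf)|=O(\epsilon) \tag{A.2}
$$
throughout the family.

Each moment has the form $\mu\phi$, where $\phi(z)$ is $\mu(g_zh_z)$ or $(\mu g_z)(\mu h_z)$. Its estimator is $\widehat\mu\widehat\phi$, where $\widehat\phi$ uses $\widehat\mu$ in place of $\mu$. Since $0\le g_z,h_z\le r(z)\,r$, we have $\mu g_z=O\{r(z)\}$, $\mu h_z=O\{r(z)\}$ and $\phi=O(r^2)$. In particular, $\mu\phi=O(1)$.

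Apply (A.2) to $g_z/r(z)$, $h_z/r(z)$ and $g_zh_z/r(z)^2$, with $z=Z_i$. This gives $\widehat\phi(Z_i)=\phi(Z_i)+O\{\epsilon\,r(Z_i)^2\}$ for all $i$. Then apply (A.2) to $\phi$ and to $r^2$:
$$
\widehat\mu\widehat\phi=\widehat\mu\phi+O(\epsilon)\,\widehat\mu r^2=\mu\phi+O(\epsilon).\qquad\blacksquare
$$

### A.3 Proofs of the theorems

*Proof of Theorems 1 and 2.* Expression (2.3) is a fixed function of the moments. The population moments are $O(1)$ and the denominators are at least $\kappa$. The function therefore has gradient $O(1)$ on a ball of radius $1/K$ about the population moments. By Lemma 3 and the mean value theorem,
$$
\Pr(|\widehat u_\alpha-u_\alpha|>K\epsilon)\le Kn^3\exp(-n\epsilon^2/K), \tag{A.3}
$$
and likewise for $u^*_\alpha$.

Take $\epsilon=\eta n^{-\nu}$, where $\eta=\min\{\epsilon_0,c/(2K)\}$. For large $n$ we have $\epsilon\ge1/n$. Since $\nu<1/2$, halving the exponent in (A.3) absorbs the factor $n^3$. Enlarging $K_0$ to cover the remaining $n$, we obtain
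$$
\Pr(|\widehat u_\alpha-u_\alpha|\ge cn^{-\nu})\le\Delta_n. \tag{A.4}
$$

Summing (A.4) over all $\alpha$ gives (3.2). If every error is less than $cn^{-\nu}$, a gap of $2cn^{-\nu}$ cannot close, which gives (3.3). Under (C2), an active index is missed only if its own error exceeds $cn^{-\nu}$. Summing (A.4) over $\mathcal D$ therefore gives (3.4). ∎

*Proof of Theorem 3.* It suffices to prove (A.3) for $u^{**}_\alpha$. Apply Lemma 1 to $\mathbf 1(T<T_i)$ and $\mathbf 1(T\le T_i)$. By the definition of $l_s$, with high probability
$$
F(l_s-)\le s/S+\epsilon\quad\text{and}\quad F(l_s)\ge s/S-\epsilon,\qquad 0<s<S.
$$
For $\epsilon<\kappa$, a jump of $F$ at $l_s$ would contradict (C6). Hence $F(l_s-)=F(l_s)$, and this value lies within $\epsilon$ of $s/S$. For the same reason, $F$ is continuous and equal to $s/S$ at the population quantile. Consequently
$$
P(T\in J_s\,\triangle\,J_s^0)\le2\epsilon,\qquad |P(T\in J_s)-1/S|\le2\epsilon. \tag{A.5}
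$$

The integrands in (2.2) are bounded by the product of $r^2$ over their two or three variables. Change the slice in one variable at a time. The moments of $Q_{J_s}$ and $Q_{J_s^0}$ then differ by at most
$$
K\,P\{r^2\mathbf 1(T\in J_s\,\triangle\,J_s^0)\}=O(\sqrt\epsilon),
$$
by the Cauchy–Schwarz inequality. For small $\epsilon_0$, the denominators on $J_s$ are thus at least $\kappa/2$. As before, Lemma 3 and the mean value theorem give $u_\alpha(J_s)=O(1)$ and, with high probability, $\widehat u_\alpha(J_s)=u_\alpha(J_s)+O(\epsilon)$.

Finally, (C5\*\*) and (A.5) give $|I_\alpha(y)-u_\alpha(J_s)|\le\epsilon$ for all $y\in J_s$. Therefore
$$
u^{**}_\alpha=\sum_{s=1}^SP(T\in J_s)\,u_\alpha(J_s)+O(\epsilon)
=\frac1S\sum_{s=1}^Su_\alpha(J_s)+O(\epsilon)
=\widehat u^{**}_\alpha+O(\epsilon).\qquad\blacksquare
$$
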